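# A Communication Limit for Inference in Analog Tree Models, and an Interspike-Interval Code That Nearly Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Interspike intervals (ISIs) can serve as random samples of the messages of Belief-Propagation. It has been unclear how many such samples a large network needs, and whether another neural code could do with much less. We answer both questions, up to logarithmic factors, for tree-shaped factor graphs of bounded degree with $n$ analog variables and factors that are bounded above and below. The answer depends on one quantity $\chi$, a sum of squared couplings along the paths of the tree. For small $\varepsilon$ and a sufficiently large dynamic range of the factors, every protocol that estimates marginal probabilities to accuracy $\varepsilon$ must, in the worst case, send $\Omega(\chi/\varepsilon^2)$ bits across some edge. This holds for any code and any amount of recurrence. The worst case is taken over factors with no smoothness constraint. Conversely, a clocked ISI processor reaches this accuracy with $O(\chi(\varepsilon^{-2}+\log^2 n))$ intervals per edge. With shared randomness each interval costs a constant expected number of bits, so sampling is optimal up to a constant factor when $\varepsilon\le1/\log n$. The processor copies one top-down interval into each bottom-up window. On some trees $O(\log n)$ intervals per edge then give any fixed accuracy, whereas without the copy a window of polynomial length still leaves a constant error.

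## 1 Introduction

An animal has to reach its conclusions from a limited number of spikes. Proposals for how these spikes represent uncertainty fall broadly into two groups. In one, neural activity encodes the parameters of a distribution (Ma, Beck, Latham, & Pouget, 2006). In the other, it provides samples from the distribution (Fiser, Berkes, Orbán, & Lengyel, 2010; Buesing, Bill, Nessler, & Maass, 2011).

Steimer and Douglas (2013) combined sampling with message passing. In their model every ISI is a sample of a Belief-Propagation (BP) message. A factor node evaluates its factor at the ISIs in a recent window, and fires with an ISI distribution that approximates the Sum Product Rule (SPR). Analog variables therefore need no discretization. The authors showed that one processor becomes accurate as its window grows. They left open whether errors can build up along a graph, and how many spikes must be collected before the posterior can be read out.

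Behind these questions lies a more basic one: is a random sample a good use of a spike? A node could instead transmit parameters, use a digital code, or query its neighbors adaptively. To justify a sampling code, one has to compare it with all such alternatives.

Here we make this comparison for trees of bounded degree with bounded positive factors. We prove a worst-case lower bound on the communication of arbitrary interactive protocols, for every such tree and every assignment of coupling strengths. We then show that an ISI processor with feedback meets this bound, apart from a start-up cost that does not depend on the required accuracy.

Section 1.1 defines the models and the cost of inference. Section 2 describes the processor and states the results. Section 3 discusses their scope and their relation to earlier work. The proofs are given in the Materials and Methods (section 4).

### 1.1 Tree-Shaped Forney Factor Graphs and the Cost of Inference

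Let $T$ be a tree with $n\ge2$ edges and maximum degree $\Delta$. Its nodes $a$ are factors, and its edges $v$ are variables. The variables take values in a bounded interval $D$ of possible ISIs, and $\lambda$ is the uniform probability measure on $D$. With $\partial a$ denoting the edges at $a$, the posterior is

$$\pi(dx)\propto\prod_a f_a(x_{\partial a})\prod_v\lambda(dx_v),\qquad 1\le f_a\le\kappa. \tag{1}$$

The factors are measurable and include any observed evidence. We call $\kappa$ their dynamic range. A *reweighting* of (1) replaces each copy of $\lambda$ by an arbitrary finite nonzero measure $\mu_v$.

The *coupling* of $f_a$ is the supremum of the correlation between $\varphi(X_u)$ and $\psi(X_v)$. It is taken over distinct $u,v\in\partial a$, all functions $\varphi,\psi$, and all laws proportional to $f_a\prod_{w\in\partial a}\mu_w$. It thus measures how strongly the factor can tie two of its arguments together, whatever messages it receives.

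Fix numbers $0\le\theta_a\le\bar\theta<1$. Let $\mathcal M$ be the class of all models (1) on $T$ in which each $f_a$ has coupling at most $\theta_a$. Define

$$K_{uv}:=\prod_{a\text{ between }u\text{ and }v}\theta_a,\qquad \chi:=\max_u\sum_vK_{uv}^2,\qquad \Lambda:=\|K\|, \tag{2}$$

where $K_{uu}=1$ and $\|\cdot\|$ is the spectral norm. Both $\chi$ and $\Lambda$ are at least 1. Section 4.5 shows that

$$\Lambda\le1+\Delta\chi\lceil\log_2n\rceil. \tag{3}$$

In a *protocol*, each node knows the class $\mathcal M$ and its own factor. For finitely many rounds, neighbors exchange symbols from countable alphabets. Local computation is unrestricted, and nodes may use private and shared randomness.

The *cost* of a protocol is at most $N$ if, on each edge, the record of all symbols has a prefix code whose expected length is at most $N$ bits for every model in $\mathcal M$. Silence counts as a symbol. Hence the definition covers rate, timing and population codes at any finite temporal resolution.

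A scheme is *$\varepsilon$-accurate* if, for every model in $\mathcal M$, every edge $u$ and every Borel set $S\subseteq D$, a designated endpoint of $u$ can estimate $\pi(X_u\in S)$ to within $\varepsilon$ with probability at least $9/10$. We write $N^*(\varepsilon)$ for the infimum of the costs of $\varepsilon$-accurate protocols.

## 2 Results

### 2.1 Description of an ISI Processor with Feedback

Choose any node as the root. Denote its factor by $f_0$ and its edges by $\mathrm{ch}(0)$. For an edge $v$, let $f_v$ be the factor at its lower end and let $\mathrm{ch}(v)$ be the other edges of that factor.

Each edge holds a window $Y_v=(Z_{v,1},\dots,Z_{v,W})$ of $W$ ISIs, with empirical distribution $\hat m_v$. Applying the SPR to the incoming windows gives

$$U_v(z):=\int f_v(x_{\mathrm{ch}(v)},z)\prod_{c\in\mathrm{ch}(v)}\hat m_c(dx_c),\qquad q_v(z):=\frac{U_v(z)}{\int U_v\,d\lambda}. \tag{4}$$

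The *state* of the network consists of one interval $x_v$ per edge, known to both endpoints. Initially these intervals are independent and uniform. A *sweep* has two passes.

1. **Upward pass.** Once its incoming windows are complete, the node below $v$ emits $Y_v$. One interval, at a uniformly random position, is a copy of $x_v$. We call it the *echo*. The other $W-1$ intervals are independent with density $q_v$.
2. **Downward pass.** The root selects one interval from each of its windows, choosing the tuple with probability proportional to $f_0$. It sends each selected interval back along its edge. A node that receives $x'_v$ does the same with weights $f_v(\cdot,x'_v)$. The intervals $x'$ form the new state.

The *echo processor* first performs a number of sweeps with window length $W$. For the readout, it makes one upward pass with window length $W'$, followed by $W'$ independent downward passes on those windows. Its estimate of the marginal of $X_u$ is the histogram of these downward ISIs on edge $u$.

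Apart from the echo, the upward pass is a clocked form of the processor of Steimer and Douglas. Our windows contain a fixed number of ISIs instead of sliding in time, and (4) averages over all tuples of stored ISIs. Algorithmically, a sweep is a tree version of conditional sequential Monte Carlo with backward sampling (Andrieu, Doucet, & Holenstein, 2010; Whiteley, 2010).

### 2.2 The Communication Limit and Its Attainment

**Theorem 1.** *Let $T$ and $\mathcal M$ be as in section 1.1, and let $0<\varepsilon<1$.*

*(a) With suitable window lengths and number of sweeps, the echo processor is $\varepsilon$-accurate and sends at most*

$$C\left(\frac{\chi}{\varepsilon^2}+\Lambda\log n\right)$$

*ISIs along each edge, where $C$ depends only on $\kappa$. With shared randomness, it can be run as a protocol whose cost in bits is at most $\kappa$ times this number.*

*(b) Put $\bar r:=\sqrt{\bar\theta}$, and suppose that*

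$$\kappa\ge\kappa_0:=\left(\frac{3(1+\bar r)}{1-\bar r}\right)^{\Delta},\qquad \varepsilon\le\frac{1-\bar r}{80\Delta}.$$

*Then every $\varepsilon$-accurate protocol has cost at least $\chi/(25600\,\Delta\,\varepsilon^2)$. This holds even if the edge $u$ and the set $S$ are announced in advance.*

Under the hypotheses of (b), the theorem and (3) give

$$c\,\frac{\chi}{\varepsilon^2}\ \le\ N^*(\varepsilon)\ \le\ C'\chi\left(\frac1{\varepsilon^2}+\log^2n\right),$$

where $c$ and $C'$ depend only on $\kappa$ and $\Delta$. The two sides agree up to a constant if $\varepsilon\le1/\log n$, and up to a factor $O(\log^2n)$ otherwise.

Part (a) rests on the next result. It requires neither contraction of BP nor weak coupling.

**Theorem 2.** *Let $C_1:=32\kappa^{15}e^{2\kappa}$ and $W\ge C_1\Lambda$. For every model in $\mathcal M$, the law $\nu_t$ of the state after $t$ sweeps from the uniform start satisfies*

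$$\mathrm{KL}(\nu_t\|\pi)\le\left(\frac{C_1\Lambda}{W}\right)^{t}(n+1)\ln\kappa.$$

The downward intervals therefore converge to an exact sample of the joint posterior, although the window stays finite.

### 2.3 Error Propagation in Binary Trees

Let $T_L$ consist of a top edge $o$ and $L$ further levels of binary branching, so that $n=2^{L+1}-1$. Its root is the upper endpoint of $o$. If all $\theta_a$ equal $\theta\in(0,1)$, then section 4.5 gives

$$\chi\asymp\begin{cases}1,&2\theta^2<1,\\ \log n,&2\theta^2=1,\\ n^{\log_2(2\theta^2)},&2\theta^2>1,\end{cases} \tag{5}$$

and $\Lambda$ is bounded in the first case. The boundary $2\theta^2=1$ is the threshold of Kesten and Stigum (1966). Below it, the echo processor needs $O(\varepsilon^{-2}+\log n)$ ISIs per edge. Above it, under the hypotheses of Theorem 1(b), every protocol needs polynomially many bits.

Without the echo, errors can propagate well below this threshold. Consider a single upward pass in which all $W$ intervals of each window are drawn from $q_v$. The belief on $o$ is the normalized product of $\hat m_o$ and $f_0$, as in BP.

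**Proposition 3.** *Let $1/2<\theta<1/\sqrt2$, $1<\gamma<2\theta$ and $\kappa\ge\kappa_0$. There are constants $c,W_0>0$ and, for every $L$, a model in $\mathcal M$ on $T_L$ with the following property. Whenever $W_0\le W\le c\gamma^L$, the belief computed without echoes overestimates the probability of a fixed half of $D$ by at least $c$, with probability at least $9/10$.*

At $\theta=0.7$, for example, windows of order $n^{0.48}$ fail without the echo. With the echo, $O(\log n)$ ISIs per edge give any fixed accuracy.

## 3 Discussion

For bounded factors on trees of bounded degree, we have determined the worst-case communication needed for analog inference, up to a start-up term. Within this class and up to that term, no code improves on samples by more than a constant factor when both are measured in bits.

### 3.1 Interpretation of the Feedback and Scope of the Model

A finite window causes two kinds of error. Sampling fluctuations on different edges add in squares. This produces $\chi$, and Theorem 1(b) shows that no code avoids it. The nonlinearity of the SPR also creates a bias of order $1/W$ at each node. Such biases can share a sign and add linearly, which is the mechanism of Proposition 3. The echo removes them: at equilibrium, the belief is an exact conditional probability given the windows, so its mean is the true marginal.

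This suggests a specific role for the top-down connections in sample-based accounts of cortex (Lee & Mumford, 2003). During the sweeps, feedback makes up only one in $W+1$ intervals, yet removing it can cause a large systematic error. We do not claim that neurons implement this mechanism.

The results have several limits.

- They concern trees. Loopy graphs and hard equality constraints are not covered, although softened equality constraints are.
- The hard models in Theorem 1(b) are piecewise constant on $O(n^2/\varepsilon^2)$ cells per variable. For smooth factors or few states, parametric codes can be cheaper.
- The constant-factor comparison in bits uses shared randomness. Without it, naming the cell of an ISI in those models takes $O(\log(n/\varepsilon))$ bits.
- We count communication only. Local computation is free, the duration of a pass grows with the depth of the tree, and spike jitter is not analyzed.
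- The constants are far too large for quantitative predictions. We also do not know whether the term $\Lambda\log n$ is necessary.

### 3.2 Comparison With Other Approaches

Ihler, Fisher, and Willsky (2005) analyzed how message errors propagate in BP. Particle BP (Ihler & McAllester, 2009) and divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017) are close to our upward pass. For the latter, Kuntz, Crucinio, and Johansen (2024) proved $L^p$ bounds, a central limit theorem and a bias of order $1/W$ on a fixed tree. Noorshams and Wainwright (2013) gave guarantees for analog BP based on series expansions. These works analyze particular algorithms and do not compare them with all protocols.

Retaining one sample to obtain an exactly invariant Markov chain is due to Andrieu et al. (2010), and backward sampling in that setting is due to Whiteley (2010). For chain-shaped models, Karjalainen, Lee, Singh, and Vihola (2023) proved mixing in $O(\log n)$ sweeps with a fixed number of particles. Their coupling argument uses the forgetting of a strongly mixing chain. On a branching tree, bounded factors no longer imply that distant perturbations are collectively forgotten. Theorem 2 covers this case by an entropy argument. The strategy of revealing information gradually while controlling covariances under all reweightings is borrowed from localization schemes (Chen & Eldan, 2022).

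For a single edge, the $\varepsilon^{-2}$ lower bound is essentially the result of Hadar, Liu, Polyanskiy, and Shayevitz (2019) on estimating a correlation. Like them, we use the interactive data-processing inequality of Liu, Cuff, and Verdú (2017). The factor $\chi$ comes from applying it to all edges at once (Lemma 4.6). Jain, Koehler, Liu, and Mossel (2019) showed that bounded messages cannot reach the Kesten–Stigum threshold for reconstructing the root of a tree. Their messages travel only upward and their variables are binary. Our bound concerns the accuracy of analog marginals and allows arbitrary interaction.

## 4 Materials and Methods

Section 4.1 derives the joint law of the state and the windows. Sections 4.2 and 4.3 prove Theorem 2 and Theorem 1(a), and section 4.4 proves Theorem 1(b). Section 4.5 proves (3) and (5), and section 4.6 proves Proposition 3.

We write $\mu(\varphi)=\int\varphi\,d\mu$. Unless stated otherwise, densities refer to products of $\lambda$ and are identified with their measures. Divergences are in nats, except in section 4.4.

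### 4.1 Derivation of the Joint Law of State and Windows

Number the edges $1,\dots,n$ so that children precede their parents, and let $\mathcal F_t:=\sigma(Y_1,\dots,Y_t)$. The density $q_v$ is determined by $\mathcal F_{v-1}$. Since $1\le U_v\le\kappa$, it lies in $[1/\kappa,\kappa]$, and any two of its values differ by a factor of at most $\kappa$. Put

$$\omega_v:=\frac1W\sum_{j=1}^W\frac{\delta_{Z_{v,j}}}{q_v(Z_{v,j})}.$$

Let $Q_v(x_v,dy_v)$ be the law of $Y_v$ given the state and the earlier windows. Summing over the position of the echo gives

$$\lambda(dx_v)\,Q_v(x_v,dy_v)=q_v^{\otimes W}(dy_v)\,\omega_v(dx_v). \tag{6}$$

Suppose that the state $X$ has law $\nu$ with positive density $p$. Write $\mathbb E_\nu$ for expectation over $X$ and the upward pass. Applying (6) for $v=1,\dots,t$ shows that the law of $X$ given $\mathcal F_t$ is

$$\nu^t(dx)\propto p(x)\prod_{v\le t}\omega_v(dx_v)\prod_{v>t}\lambda(dx_v). \tag{7}$$

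We use (7) as the definition of $\nu^t$ for all values of the windows. In particular, $\pi^t$ is always a reweighting of (1). For $t=n$, its factors can be arranged as

$$\pi^n(dx)\propto f_0(x_{\mathrm{ch}(0)})\prod_{c\in\mathrm{ch}(0)}\hat m_c(dx_c)\ \prod_v\frac{f_v(x_{\mathrm{ch}(v)},x_v)\prod_{c\in\mathrm{ch}(v)}\hat m_c(dx_c)}{U_v(x_v)}. \tag{8}$$

Each fraction is a probability kernel from $x_v$ to $x_{\mathrm{ch}(v)}$. Hence the downward pass samples from $\pi^n$, and a sweep leaves $\pi$ invariant.

Call a positive density *$R$-regular* if changing one coordinate changes its value by a factor of at most $R$. If $p$ is $R$-regular, each one-dimensional marginal of (7) has density in $[1/R,R]$ with respect to its own normalized base measure. The density of $\pi$ is $\kappa^2$-regular. The normalized $\omega_v$ is at most $\kappa\hat m_v$, so

$$\text{for }v\le t,\text{ the law of }X_v\text{ under }\pi^t\text{ is at most }\kappa^3\hat m_v. \tag{9}$$

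**Lemma 4.1.** *In every reweighting of a model in $\mathcal M$,*

$$\mathrm{Var}\,\mathbb E[\varphi(X_u)\mid X_v]\le K_{uv}^2\,\mathrm{Var}\,\varphi(X_u),\qquad \mathrm{Var}\sum_v\varphi_v(X_v)\le\Lambda\sum_v\mathrm{Var}\,\varphi_v(X_v).$$

*Proof.* The variables on the path from $u$ to $v$ form a Markov chain. Two consecutive ones are arguments of a common factor $f_a$. The joint law of the arguments of $f_a$ is proportional to $f_a$ times the product of the incoming BP messages. The corresponding conditional expectation therefore has norm at most $\theta_a$ on centered $L^2$ functions. Composing these operators proves the first claim. It follows that the correlation of $\varphi_u(X_u)$ and $\varphi_v(X_v)$ is at most $K_{uv}$, which proves the second. □

Let $\beta_v$ be the density of $X_v$ under $\pi^{v-1}$, so that $\kappa^{-2}\le\beta_v\le\kappa^2$. Define

$$M_v(\varphi):=\frac{\omega_v(\beta_v\varphi)}{\omega_v(\beta_v)},\qquad \eta:=\frac{\kappa^6}{W}.$$

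**Lemma 4.2.** *Fix any values of $Y_1,\dots,Y_{v-1}$.*

*(i) If $\varphi$ is bounded and $\beta_v(\varphi)=0$, then under $\mathbb E_\pi[\,\cdot\mid\mathcal F_{v-1}]$ the variable $M_v(\varphi)$ has mean zero and second moment at most $\eta\,\beta_v(\varphi^2)$.*

*(ii) For a bounded function $G$ of the state, $\pi^v(G)-\pi^{v-1}(G)=M_v(\varphi)$, where $\varphi(x_v):=\pi^{v-1}(G\mid x_v)-\pi^{v-1}(G)$.*

*Proof.* By (6), $Y_v$ has density $\omega_v(\beta_v)\ge\kappa^{-3}$ with respect to $q_v^{\otimes W}$. Under $q_v^{\otimes W}$, the quantity $\omega_v(\beta_v\varphi)$ is an average of $W$ independent centered terms. Hence $M_v(\varphi)$ has mean zero, and its second moment is

$$\int\frac{\omega_v(\beta_v\varphi)^2}{\omega_v(\beta_v)}\,dq_v^{\otimes W}\le\frac{\kappa^3}{W}\int\frac{\beta_v^2\varphi^2}{q_v}\,d\lambda\le\eta\,\beta_v(\varphi^2).$$

For (ii), note that $\pi^v$ and $\pi^{v-1}$ differ only in the base measure of $x_v$. They therefore have the same conditional law given $x_v$. Moreover, $X_v$ has law $\beta_v\omega_v/\omega_v(\beta_v)$ under $\pi^v$. □

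### 4.2 Convergence Behavior of the Sweeps

Put $R:=4\kappa^4e^{2\kappa}$ and $R_1:=\kappa^2R$. Then $C_1=8\kappa^9R_1$ and $R_1\ge\kappa^3$.

The uniform start is $R$-regular, and its divergence from $\pi$ is at most $(n+1)\ln\kappa$. Lemma 4.4 below shows that sweeps preserve $R$-regularity. Theorem 2 thus follows by iterating the next proposition.

**Proposition 4.3.** *Let $W\ge C_1\Lambda$ and let $\nu$ have an $R$-regular density. Then the law $\nu'$ after one sweep satisfies $\mathrm{KL}(\nu'\|\pi)\le(C_1\Lambda/W)\,\mathrm{KL}(\nu\|\pi)$.*

*Proof.* Let $\alpha_v$ be the density of $X_v$ under $\nu^{v-1}$. Define

$$g_v:=\frac{\alpha_v}{\beta_v}-1,\qquad \sigma_v^2:=\beta_v(g_v^2),\qquad \tau_v^2:=\hat m_v(g_v^2),\qquad \Sigma:=\mathbb E_\nu\sum_v\sigma_v^2.$$

The function $g_v$ is determined by $\mathcal F_{v-1}$ and takes values in $[-1,R_1]$, so $\Sigma$ is finite. It satisfies $\beta_v(g_v)=0$ and $\alpha_v(g_v)=\sigma_v^2$. Given $\mathcal F_{v-1}$, the echo has density $\alpha_v$ and the other intervals of $Y_v$ have density $q_v$. Both densities are at most $R_1\beta_v$, so

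$$\mathbb E_\nu\sum_v\tau_v^2\le R_1\Sigma. \tag{10}$$

*Step 1: the information in the windows.* Given $\mathcal F_{v-1}$, the likelihood ratio of $Y_v$ between the starts $\nu$ and $\pi$ is

$$\frac{\omega_v(\alpha_v)}{\omega_v(\beta_v)}=1+M_v(g_v). \tag{11}$$

The KL divergence is at most the chi-square divergence, which is at most $\eta\sigma_v^2$ by Lemma 4.2(i). The new state is generated from the windows alone. The chain rule and the data-processing inequality therefore give

$$\mathrm{KL}(\nu'\|\pi)\le\eta\,\Sigma. \tag{12}$$

It remains to bound $\Sigma$. Put $G_t(x):=\sum_{v\le t}g_v(x_v)$ and $G:=G_n$. Since $\alpha_v(g_v)=\sigma_v^2$,

$$\Sigma=\mathbb E_\nu G(X)=\mathbb E_\nu\big[\nu^n(G)-\pi^n(G)\big]+\mathbb E_\nu\,\pi^n(G). \tag{13}$$

*Step 2: the first term of (13).* Fix all windows and let $s:=1/(4\kappa^3R_1\Lambda)$. For $0\le s'\le s$, tilting $\pi^n$ by $e^{s'G}$ gives a reweighting with base measures $e^{s'g_v}\omega_v$. The oscillation of $s'g_v$ is at most $1/2$. As in (9), the tilted law of $X_v$ is then at most $2\kappa^3\hat m_v$.

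By Lemma 4.1, the tilted variance of $G$ is at most $2\kappa^3\Lambda\sum_v\tau_v^2$. This variance is the second derivative of $\ln\pi^n(e^{s'G})$, so

$$\ln\pi^n\big(e^{s(G-\pi^n(G))}\big)\le s^2\kappa^3\Lambda\sum_v\tau_v^2.$$

The variational formula for the KL divergence yields

$$\nu^n(G)-\pi^n(G)\le\frac1s\,\mathrm{KL}(\nu^n\|\pi^n)+s\kappa^3\Lambda\sum_v\tau_v^2.$$

The upward pass is the same kernel under both starts. Hence the chain rule gives $\mathbb E_\nu\mathrm{KL}(\nu^n\|\pi^n)\le\mathrm{KL}(\nu\|\pi)$. With (10), we obtain

$$\mathbb E_\nu\big[\nu^n(G)-\pi^n(G)\big]\le4\kappa^3R_1\Lambda\,\mathrm{KL}(\nu\|\pi)+\Sigma/4. \tag{14}$$

*Step 3: the second term of (13).* The function $G_t$ is determined by $\mathcal F_{t-1}$, and $\pi^{t-1}(G_t)=\pi^{t-1}(G_{t-1})$. Telescoping and Lemma 4.2(ii) give

$$\pi^n(G)=\sum_tM_t(\varphi_t),\qquad \varphi_t(x_t):=\pi^{t-1}(G_t\mid x_t)-\pi^{t-1}(G_t).$$

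By Lemma 4.1, (9) and the triangle inequality,

$$\beta_t(\varphi_t^2)^{1/2}\le\sigma_t+\kappa^{3/2}\sum_{v<t}K_{tv}\tau_v.$$

By (11), Lemma 4.2(i) and the Cauchy–Schwarz inequality,

$$\mathbb E_\nu[M_t(\varphi_t)\mid\mathcal F_{t-1}]=\mathbb E_\pi[M_t(\varphi_t)M_t(g_t)\mid\mathcal F_{t-1}]\le\eta\,\sigma_t\,\beta_t(\varphi_t^2)^{1/2}.$$

We sum over $t$, using $\sum_{t,v}K_{tv}\sigma_t\tau_v\le\Lambda\|\sigma\|_2\|\tau\|_2$ and (10). This gives

$$\mathbb E_\nu\,\pi^n(G)\le\eta\big(1+\kappa^{3/2}R_1^{1/2}\Lambda\big)\Sigma\le2\eta R_1\Lambda\,\Sigma\le\Sigma/4. \tag{15}$$

Equations (13)–(15) imply $\Sigma\le8\kappa^3R_1\Lambda\,\mathrm{KL}(\nu\|\pi)$. Substituting this into (12) completes the proof. □

**Lemma 4.4.** *If $W\ge\kappa R+1$, a sweep maps an $R$-regular density $p$ to an $R$-regular density $p'$.*

*Proof.* For a vector $i\in\{1,\dots,W\}^n$ of echo positions, let $z_i:=(z_{v,i_v})_v$. The windows have density $\sum_iP_i(y)$, where

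$$P_i(y):=W^{-n}p(z_i)\prod_v\prod_{j\ne i_v}q_v(z_{v,j}).$$

Put $x_v:=z_{v,1}$, and let $U_0$ be the average of $f_0$ over the tuples at the root. The downward pass selects the first entry of every window with probability $W^{-n}J(y)$, where

$$J(y):=\frac{f_0(x_{\mathrm{ch}(0)})}{U_0}\prod_v\frac{f_v(x_{\mathrm{ch}(v)},x_v)}{U_v(x_v)}.$$

By symmetry within each window, $p'(x)$ is the integral of $J\sum_iP_i$ over all $z_{v,j}$ with $j\ge2$. It suffices to show that this integrand grows by a factor of at most $R$ when one entry $z_{v,1}$ is changed. Call the changed windows $y'$. Let $w$ be the parent edge of $v$, or $w=0$ if $v$ is attached to the root.

The change affects a fraction $1/W$ of the tuples that define $U_w$. So $U_w$ changes by a factor of at most $1+\kappa/W\le2$. If $w\ne0$, a product of $W-1$ values of $q_w$ therefore changes by a factor of at most $e^{2\kappa}$. All other functions $U$ and $q$ stay the same.

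In $J$, only the values of $f_v$, $U_v$, $f_w$ and $U_w$ are affected. Hence $J(y')\le2\kappa^3J(y)$.

If $i_v\ne1$, then $p(z_i)$ is unchanged, and $P_i(y')\le\kappa e^{2\kappa}P_i(y)$.

If $i_v=1$, let $i'$ be any of the $W-1$ vectors obtained by changing $i_v$. Regularity of $p$ gives $P_i(y')\le\kappa R\,P_{i'}(y')$. Averaging over $i'$ shows that

$$\sum_iP_i(y')\le\Big(1+\frac{\kappa R}{W-1}\Big)\sum_{i:\,i_v\ne1}P_i(y')\le2\kappa e^{2\kappa}\sum_iP_i(y).$$

The total factor is at most $4\kappa^4e^{2\kappa}=R$. □

### 4.3 Accuracy and Cost of the Readout

*Proof of Theorem 1(a).* Take

$$W=\lceil2C_1\Lambda\rceil,\qquad t_0=\lceil\log_2(200\kappa(n+1))\rceil,\qquad W'=\lceil10\kappa^6\chi/\varepsilon^2\rceil.$$

After $t_0$ sweeps, Theorem 2 bounds the divergence from $\pi$ by $1/200$. By Pinsker's inequality, the total variation distance is at most $1/20$.

Now suppose that the readout starts from an exact sample of $\pi$, and let $G$ be the indicator of $x_u\in S$. Then $\pi^v(G)$, $v=0,\dots,n$, is a martingale that starts at $\pi(G)$. By Lemmas 4.1 and 4.2, its $v$-th increment has second moment at most $\kappa^6K_{uv}^2/(4W')$. The $W'$ downward passes are conditionally independent samples of $\pi^n$, and they add a variance of at most $1/(4W')$.

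The mean squared error is thus at most $(\kappa^6\chi+1)/(4W')\le\varepsilon^2/20$. By Chebyshev's inequality, the estimate fails with probability at most $1/20$. For the actual start, it fails with probability at most $1/10$. Each edge carries $1+t_0(W+1)+2W'$ ISIs, which is of the stated order.

To obtain a protocol, we use rejection sampling on shared lists (cf. Harsha, Jain, McAllester, & Radhakrishnan, 2010).

- The initial state is taken from the shared randomness.
- The echo need not be sent. The receiver knows it, and the order within a window is irrelevant.
- For a fresh upward ISI, the sender scans a new shared list of independent draws from $\lambda$ and accepts $z$ with probability $q_v(z)/\kappa$.
- For a downward step, the sender scans a new shared list of uniform tuples of window positions. It accepts a tuple with probability equal to the factor value divided by $\kappa$.

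In the last two cases, the sender transmits the index of the first accepted entry in unary. This takes at most $\kappa$ bits in expectation. □

### 4.4 Derivation of the Lower Bound

We hide a weak piece of evidence on every edge, in a form that neither endpoint can see alone. Lemma 4.5 shows that these pieces together shift one marginal. Lemma 4.6 shows that a cheap protocol cannot detect them. Information is measured in bits in this section.

*Proof of Theorem 1(b). The models.* Let $k:=\lceil(10n/\varepsilon)^2\rceil$. Divide $D$ into $4k$ equal cells, labeled by $(\xi,\zeta,i)\in\{\pm1\}^2\times\{1,\dots,k\}$. With $r_a:=\sqrt{\theta_a}$, start from the softened equality factors

$$E_a:=\sum_{s_a=\pm1}\ \prod_{v\in\partial a}(1+r_as_a\xi_v). \tag{16}$$

For each edge $v$, give a string $A_v\in\{\pm1\}^k$ to one endpoint and a string $B_v\in\{\pm1\}^k$ to the other. The two endpoints multiply their factors by

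$$1+\tfrac12\zeta_vA_{v,i_v}\qquad\text{and}\qquad1+\tfrac12\xi_v\zeta_vB_{v,i_v},$$

respectively. After rescaling by constants that do not depend on the strings, all factors lie in $[1,\kappa_0]$.

We check the couplings. The multipliers depend on one variable each and can be absorbed into the measures $\mu_v$. Under any reweighting, the arguments of (16) are independent given $s_a$, and $X_v$ depends on $s_a$ only through $\xi_v$.

Let $(p_{\pm\pm})$ be the joint table of $(s_a,\xi_v)$. Put $P:=\sqrt{p_{++}p_{--}}$ and $Q:=\sqrt{p_{+-}p_{-+}}$. Unless one variable is constant, $P/Q=(1+r_a)/(1-r_a)$. By Cauchy–Schwarz, the product of the row sums and the product of the column sums are each at least $(P+Q)^2$. The correlation of $s_a$ and $\xi_v$ is therefore at most $(P-Q)/(P+Q)=r_a$. The coupling is at most $r_a^2=\theta_a$, so all these models belong to $\mathcal M$.

Averaging the two multipliers of an edge over $\zeta_v$ and $i_v$ gives $1+\xi_v\hat\rho_v/4$, where $\hat\rho_v:=k^{-1}\sum_iA_{v,i}B_{v,i}$. Hence the spins $\xi_v$ and $s_a$ form an Ising model on the subdivided tree, with bond correlations $r_a$ and fields $\hat h_v=\operatorname{artanh}(\hat\rho_v/4)$ on the $\xi_v$.

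Let $o$ be an edge attaining the maximum in the definition of $\chi$. Let $F(h)$ be the mean of $\xi_o$ under the fields $h$. Then $\pi(\xi_o=1)=(1+F(\hat h))/2$.

*Two hypotheses.* Under $P_0$, all entries of all strings are independent uniform signs. Under $P_1$, the pairs $(A_{v,i},B_{v,i})$ are independent, with uniform marginals and correlation

$$\rho_v:=4\tanh h_v,\qquad h_v:=tK_{ov},\qquad t:=20\varepsilon/\chi.$$

Since $\Delta\ge2$, we have $\varepsilon\le1/160$. Therefore

$$\sum_v\rho_v^2\le6400\,\varepsilon^2/\chi\le1/4. \tag{17}$$

By symmetry $F(0)=0$, and Lemma 4.5 gives $F(h)\ge10\varepsilon$.

The partial derivatives of $F$ are covariances of signs, so they are bounded by 1. The map $\rho\mapsto\operatorname{artanh}(\rho/4)$ is 1-Lipschitz on $[-1,1]$, and each $\hat\rho_v$ has variance at most $1/k$. Thus the expected distance of $F(\hat h)$ from $F(0)$ under $P_0$, or from $F(h)$ under $P_1$, is at most $n/\sqrt k\le\varepsilon/10$. This distance exceeds $2\varepsilon$ with probability at most $1/20$.

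Consider an $\varepsilon$-accurate protocol of cost at most $N$. With probability at least $0.85$ in each case, its estimate of $\pi(\xi_o=1)$ is at most $\frac12+2\varepsilon$ under $P_0$ and at least $\frac12+3\varepsilon$ under $P_1$. Thresholding gives a decision bit whose two laws are at total variation distance at least $0.7$. By Pinsker's inequality, their divergence exceeds one bit. Lemma 4.6 then gives

$$1\le(2\Delta N+1)\sum_v\rho_v^2.$$

Together with (17), this implies $N\ge\chi/(25600\,\Delta\,\varepsilon^2)$. □

**Lemma 4.5.** *If $h_v=tK_{ov}$ and $0\le t\chi\le(1-\bar r)/(4\Delta)$, then $F(h)\ge t\chi/2$.*

*Proof.* We have $dF/dt=\sum_vK_{ov}\,\mathrm{Cov}(\xi_o,\xi_v)$. It therefore suffices to show that $\mathrm{Cov}(\xi_o,\xi_v)\ge K_{ov}/2$ throughout the stated range.

For two spins $y,y'$, let $c(y,y')$ be the product of the bond correlations between them. Then $c(\xi_u,\xi_w)=K_{uw}$, and $\sum_wc(y,\xi_w)^2\le\Delta\chi$ for every spin $y$.

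Let $\xi_o=y_0,\dots,y_m=\xi_v$ be the path in the subdivided tree. Summing out all other spins leaves a chain with fields $H_j\ge0$. A bond with correlation $r$ transmits a field $H\ge0$ as $\operatorname{artanh}(r\tanh H)\le rH$. Summing over those $\xi_w$ whose nearest spin on the path is $y_j$, we get

$$H_j\le\sum_wc(y_j,\xi_w)h_w=t\,c(y_0,y_j)\sum_wc(y_j,\xi_w)^2\le t\,\bar r^{\,j}\Delta\chi.$$

Hence $\sum_jH_j\le1/4$.

Let $Z\le e^{1/4}$ be the expectation of $\exp\sum_jH_jy_j$ in the chain without fields. The joint table of $(y_0,y_m)$ is $1/(2Z)$ times a product of field matrices $\operatorname{diag}(e^{H_j},e^{-H_j})$ and transition matrices. The field matrices have determinant 1, and each transition matrix has its bond correlation as determinant. The covariance of two signs is four times the determinant of their table. So

$$\mathrm{Cov}(\xi_o,\xi_v)=K_{ov}/Z^2\ge K_{ov}/2.\qquad\square$$

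The last lemma uses the following known inequality (Liu et al., 2017; see Hadar et al., 2019, section 3.2, equation 19). Let $(A,B)$ consist of $k$ independent pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript of an interactive protocol between two parties who hold $A$ and $B$ and have independent private randomness. Then

$$I(A;B)-I(A;B\mid\Pi)\le\rho^2\,I(\Pi;A,B). \tag{18}$$

**Lemma 4.6.** *Let $\Pi$ consist of all symbols sent by a protocol of cost at most $N$, together with one decision bit computed at some node. Then*

$$\mathrm{KL}(P_1^\Pi\|P_0^\Pi)\le(2\Delta N+1)\sum_v\rho_v^2.$$

*Proof.* First fix all the randomness of the protocol, which makes it deterministic. Let $V_a$ denote the strings held by node $a$, and let $V=(V_a)_a$. Entropies, mutual informations and expectations refer to $P_1$. The chain rule gives

$$\mathrm{KL}(P_1^\Pi\|P_0^\Pi)=\sum_vI(A_v;B_v)-\mathbb E\,\mathrm{KL}\big(P_1^{V|\Pi}\,\big\|\,P_0^{V|\Pi}\big).$$

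The inputs that produce a given transcript form a product set over the nodes. So $P_0^{V|\Pi}$ is a product measure over the nodes. The divergence of any law from a product measure is at least its divergence from the product of its own marginals.

Order the nodes with parents first. The subtracted term is then at least

$$\sum_aI\big(V_a;(V_b)_{b<a}\mid\Pi\big)\ge\sum_vI(A_v;B_v\mid\Pi),$$

because every edge joins exactly one node to its parent. Thus

$$\mathrm{KL}(P_1^\Pi\|P_0^\Pi)\le\sum_v\big[I(A_v;B_v)-I(A_v;B_v\mid\Pi)\big]. \tag{19}$$

Fix $v$, and regard the two components of $T\setminus v$ as two parties. Every other pair of strings lies entirely within one component, so these pairs act as independent private randomness. If each party announces all symbols sent by its nodes, round by round, then $\Pi$ is a two-party transcript. By (18), the $v$-th term of (19) is at most $\rho_v^2I(\Pi;A_v,B_v)$.

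Let $\Pi_v$ consist of the decision bit and the records on the edges incident to an endpoint of $v$. There are fewer than $2\Delta$ such edges. Let $O$ denote all strings other than $A_v$ and $B_v$. Then $\Pi$ is a function of $(\Pi_v,O)$, and $O$ is independent of $(A_v,B_v)$. Hence

$$I(\Pi;A_v,B_v)\le I(\Pi_v;A_v,B_v\mid O)\le H(\Pi_v).$$

Finally, average over the randomness of the protocol. The averaged entropy is at most $2\Delta N+1$, because entropy is at most the expected length of a prefix code. Convexity of the divergence completes the proof. □

### 4.5 Calculation of Bounds on $\chi$ and $\Lambda$

*Proof of (3).* A tree with $m\ge2$ edges has a node $a$ that splits its edges into branches of at most $\lceil m/2\rceil$ edges each. Let $k_a(u):=K_{wu}$, where $w$ is the edge at $a$ leading toward $u$. Then $\sum_uk_a(u)^2\le\Delta\chi$. If $u$ and $v$ lie in different branches, then $K_{uv}\le k_a(u)k_a(v)$.

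By Cauchy–Schwarz, such pairs contribute at most $\Delta\chi\sum_ux_u^2$ to $|x^{\top}Kx|$. Now repeat the splitting inside each branch. At each stage the branches have disjoint edge sets, and after $\lceil\log_2n\rceil$ stages all pairs have been separated. Adding the diagonal proves (3). □

*Proof of (5).* From an edge $u$ of $T_L$, at most $2^j$ edges $v$ are reached by going up $i$ levels and then down $j$ levels without backtracking. For these edges $K_{uv}\le\theta^{i+j-1}$. Taking $u=o$ for the lower bound, we get

$$\sum_{j=0}^L(2\theta^2)^j\le\chi\le\frac1{\theta^2(1-\theta^2)}\sum_{j=0}^L(2\theta^2)^j.$$

The Schur test with weights $2^{-\mathrm{depth}(v)/2}$ gives $\Lambda\le\theta^{-1}\big(\sum_{i=0}^L(\sqrt2\,\theta)^i\big)^2$. This is bounded when $2\theta^2<1$. □

### 4.6 Behavior of the Processor Without Echoes

*Proof of Proposition 3.* Let $\xi=\pm1$ label the two halves of $D$, and use the factors (16) with $r:=\sqrt\theta$. On each edge, multiply the lower factor by $1+\xi_v/2$ and divide the upper factor by the same quantity. After rescaling, this model lies in $\mathcal M$ by the argument of section 4.4. The multipliers cancel in $\pi$, so $\pi(\xi_o=1)=1/2$. All constants below depend only on $\theta$ and $\gamma$.

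Let $\bar\xi_v$ be the mean label in the window on $v$. Define

$$\Psi(s):=\frac{2s-1}{2-s},\qquad \Phi(s):=\operatorname{artanh}(r\Psi(s)),\qquad h_v:=\Phi(\bar\xi_v).$$

After division by $1+\xi/2$ and normalization, $\hat m_v$ has mean label $\Psi(\bar\xi_v)$. The belief in $\xi_o=1$ is therefore $\frac12+\tanh(h_o)/(2r)$.

Let $H$ be the sum of $h_c$ over the children of $v$, with $H=0$ at the lowest level. By (4),

$$q_v\propto(1+\xi/2)(1+\xi\,r\tanh H).$$

The mean label $s$ under $q_v$ thus satisfies $\Phi(s)=\Gamma(H)$, where $\Gamma(H):=\operatorname{artanh}(\theta\tanh H)$. The function $\Gamma$ is odd, increasing and $\theta$-Lipschitz, with $\Gamma'(0)=\theta$.

Since $\Phi$ is smooth on $[-1,1]$, all $h_v$ are bounded, and Taylor's formula gives

$$\mathbb E[h_v\mid H]=\Gamma(H)+\frac{b(H)}W+O(W^{-3/2}),\qquad \|h_v-\Gamma(H)\|_4=O(W^{-1/2}). \tag{20}$$

Here $b(H)=\frac12\Phi''(s)(1-s^2)$ is smooth. At $H=0$ we have $s=1/2$ and $\Psi(s)=0$, so $b(0)=\frac38r\Psi''(1/2)>0$.

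*The fluctuations stay small.* Let $d_p(\ell)$ be the $L^p$ distance between two independent copies of $h_v$ at height $\ell$. The two children of an edge are independent and identically distributed. Hence (20) gives

$$d_2(\ell+1)\le\sqrt2\,\theta\,d_2(\ell)+O(W^{-1/2}),$$

$$d_4(\ell+1)\le\theta\big(2^{1/4}d_4(\ell)+2d_2(\ell)\big)+O(W^{-1/2}).$$

Since $\sqrt2\,\theta<1$, both quantities are $O(W^{-1/2})$, uniformly in $\ell$.

*The mean grows.* Let $e_\ell$ be the mean of $h_v$ at height $\ell$, and put $e_{-1}:=0$. Expand $\Gamma$ and $b$ around $\mathbb EH=2e_{\ell-1}$. Using the fluctuation bounds and $\Gamma''(0)=0$, we obtain

$$e_\ell=\Gamma(2e_{\ell-1})+\frac{b(0)}W+O\Big(\frac{|e_{\ell-1}|}W+W^{-3/2}\Big).$$

Choose $\gamma'\in(\gamma,2\theta)$, and then $e_*>0$ such that $\Gamma(2e)\ge\gamma'\min(e,e_*)$ for all $e\ge0$. The $e_\ell$ are bounded. So for $W\ge W_0$ with $W_0$ large, induction gives

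$$e_\ell\ge\gamma\min(e_{\ell-1},e_*)+\frac{b(0)}{2W},\qquad\text{and hence}\qquad e_L\ge\min\Big(e_*,\frac{\gamma^Lb(0)}{2W}\Big).$$

If $W\le\gamma^Lb(0)/(2e_*)$, then $e_L\ge e_*$. After increasing $W_0$ if necessary, Chebyshev's inequality gives $h_o\ge e_*/2$ with probability at least $9/10$. On this event the belief exceeds the true value by at least $\tanh(e_*/2)/(2r)$. □
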